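\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ph}{\overline\Phi}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The exact number of iterations of the dual simplex-type algorithm for the smallest enclosing ball of random balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cavaleiro and Alizadeh observed that, on random data, their dual algorithm for the smallest enclosing ball of balls rarely brings in a ball that is not in the final support set. We determine how often it does. For $m=d^{\alpha}$ random balls in $\RR^d$ with $\alpha>1/2$, the number of iterations exceeds the minimum over all pivot rules by an explicit integer, with probability tending to one. This integer jumps by one at an explicit sequence of exponents $\alpha$, and we find the limit law at each jump. In the model of their experiments the excess is zero up to $\alpha=1.655\ldots$ A small change to the pivot rule makes it zero for all $m$ up to $\exp(d^{c})$.
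\end{abstract}

\section{Introduction}

Write $\mathcal Q=\{(x_0;\bar x)\in\RR^n:\norm{\bar x}\le x_0\}$ for the second-order cone. Cavaleiro and Alizadeh \cite{CA} define the \emph{infimum} of $p_1,\dots,p_m\in\RR^n$ with respect to $\mathcal Q$ as the point of $\bigcap_i(p_i-\mathcal Q)$ with the largest first coordinate. With $d=n-1$ and $p_i=(-r_i;a_i)$, finding it is the problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\RR^d,\;R\in\RR} R\qquad\text{s.t.}\qquad f_i(x):=\norm{a_i-x}+r_i\le R,\quad i=1,\dots,m .
\end{equation}
This asks for the smallest ball enclosing the balls with centers $a_i$ and radii $r_i$. Adding a constant to all radii only shifts $R$, so negative radii are allowed.

The algorithm of \cite{CA} solves (\ref{P}) exactly. It extends the algorithm of Dearing and Zeck \cite{DZ} for points; see also \cite{DC}. It keeps a \emph{support set}, which plays the role of a simplex basis. Each iteration brings in one violated ball and may remove others. Suppose that the optimal support set is unique, has $k$ balls, and does not contain the initial one. Then at least $k$ iterations are needed, whatever the pivot rule.

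The analysis in \cite{CA} proves that the algorithm is finite. The experiments there, on Gaussian data and with the most violated ball entering, suggest something much stronger: removals are so rare that the lower bound $k$ is almost attained.

In this paper we prove this and compute the difference. For polynomially many random balls the algorithm takes $k+O(1)$ iterations, and we identify the bounded term and the iterations responsible for it. For example, on $d^\alpha$ Gaussian points, where $\alpha>1/2$ and $4\alpha$ is not an integer, the number of iterations is exactly
\[
k+\lceil4\alpha\rceil-3
\]
with probability tending to one. Here $k$ has order $\sqrt{d\log d}$. We also show that a path of length $k$ exists, and give a pivot rule that follows it.

\medskip
In the worst case no such behavior should be expected of this family of methods. Wolfe's closely related minimum-norm-point method can take exponentially many iterations \cite{DHR}, even with the largest-violation rule \cite{DM}. The core-set bounds for farthest-point insertion \cite{BHI,BC} concern approximate solutions. The classical probabilistic analyses of the simplex method \cite{Bor,ST} treat the shadow vertex rule, whose path can be described without running the algorithm. No such description is available for the largest-violation rule. Henze and Klatt \cite{HK} study the smallest enclosing ball of a random sample as a geometric object. We know of no earlier result that gives the iteration count for (\ref{P}) in high dimension up to a bounded error.

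The closest work in method is on orthogonal matching pursuit, which adds indices greedily and never removes them. It recovers a planted $k$-sparse vector in $k$ steps from a Gaussian matrix \cite{TG}, or from any matrix whose restricted isometry constant is below $1/(3\sqrt k)$ \cite{DW}. A small constant suffices for $\lceil2.8k\rceil$ steps \cite{WS}, and for $(1+\varepsilon)k$ steps if the vector is random \cite{LT}. We borrow two ideas from this literature. The independence of data not yet selected (Observation \ref{obs:delete}) is used in \cite{TG}, and the estimate in Lemma \ref{lem:last} is of the kind used in \cite{DW}. In our problem, however, nothing is planted, no fixed gap separates the support from the other balls, and the isometry constant is much larger than $1/\sqrt k$. Wrong choices do occur, and the task is to count them.

\medskip
Section \ref{sec:results} describes the random model and states the results. Section \ref{sec:prelim} collects what we need about the algorithm and about random instances, and Section \ref{sec:analysis} follows the algorithm from its first iteration to its last. Section \ref{sec:other} treats other pivot rules and related algorithms. Section \ref{sec:table} compares the formulas with the experiments of \cite{CA}.

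\section{The random model and the main results}\label{sec:results}

Fix a symmetric subgaussian random variable $X$ with variance one, and a number $\sigma\ge0$. The coordinates of the centers are copies of $X$, the radii are $N(0,\sigma^2)$, and all these variables are independent. Put
\[
\nu^2=\tfrac14\operatorname{Var}(X^2),\qquad \beta^2=\sigma^2+\nu^2,
\]
and assume $\beta>0$. The algorithm starts from ball $1$. The entering ball is the one that maximizes $f_i(x)-R$, with ties broken by least index. We let $d\to\infty$, and \emph{with high probability} means with probability tending to one.

Put $L=\log m$ and $\alpha=L/\log d$, so that $m=d^\alpha$. For $t\ge1$ define
\[
\theta_t=\sqrt{\frac t{t+1}},\qquad
\beta_t^2=\sigma^2+\theta_t^2\nu^2+\frac1{t+1},\qquad
\rho_t=\frac{\sigma^2+\theta_t\nu^2}{\beta\beta_t},
\]
and the \emph{thresholds}
\begin{equation}\label{eq:alphat}
\alpha_t=\frac1{2(1-\rho_t^2)}
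=\frac12+\frac{(\sigma^2+\theta_t\nu^2)^2}{2\left[\sigma^2\nu^2(1-\theta_t)^2+\beta^2(1-\theta_t^2)\right]}.
\end{equation}
The second expression shows that $\alpha_0:=\frac12<\alpha_1<\alpha_2<\cdots$ and that $\alpha_t\sim\beta^2t/2$.

Call an iteration \emph{wrong} if its entering ball is not in the final support set. Let $T$ be the number of iterations and $W$ the number of wrong ones.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for $d^{1/2+\varepsilon}\le m\le\exp(d^c)$, the following hold with high probability.
\begin{enumerate}[(a)]
\item The optimal support set is unique, does not contain ball $1$, and has size
\[
k=(1+o(1))\,\beta^{-1}\sqrt{2d\log(m/\sqrt d)}.
\]
In particular, every pivot rule needs at least $k$ iterations.
\item No ball returns after leaving the support set. We have $T=k+W$, and exactly $W+1$ partial steps are taken.
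\item For every $t\le T$, iteration $t$ is wrong if $\alpha\ge(1+\varepsilon)\alpha_t$, and is not wrong if $\alpha\le(1-\varepsilon)\alpha_t$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:stairs}
If $\alpha$ converges to a number in $(\alpha_t,\alpha_{t+1})$, where $t\ge0$, then with high probability $T=k+t$, and the wrong iterations are exactly the first $t$. If $\alpha\to\infty$ and $\log m=d^{o(1)}$, then with high probability
\[
T=k+(1+o(1))\frac{2\log m}{\beta^2\log d}.
\]
\end{corollary}

\noindent The thresholds for three common test distributions are as follows.
\begin{center}
\begin{tabular}{l|c|c|l}
Data & $\sigma$ & $\nu^2$ & Thresholds\\\hline
$p_i$ standard normal in $\RR^n$, as in \cite{CA} & $1$ & $1/2$ & $\alpha_1\approx1.655,\ \alpha_2\approx2.419,\ \alpha_3\approx3.174$\\
Gaussian points & $0$ & $1/2$ & $\alpha_t=(t+2)/4$\\
Uniform points in a cube & $0$ & $1/5$ & $\alpha_t=(t+5)/10$
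\end{tabular}
\end{center}

The next theorem covers the exponents omitted by Corollary \ref{cor:stairs}. We write $\Phi$ for the standard normal distribution function, and $\Ph=1-\Phi$.

\begin{theorem}\label{thm:window}
Fix $t\ge1$ and $\kappa\in\RR$, and let $\log m=\alpha_t\log d+(\kappa+o(1))\sqrt{\log d}$. Then $T-k\in\{t-1,t\}$ with high probability, and
\[
\PP(T=k+t)\longrightarrow\Phi\!\left(\frac{\kappa}{2\alpha_t\rho_t}\right).
\]
\end{theorem}

These results are governed by the \emph{score} of a ball,
\[
s_i=r_i+\xi_i,\qquad \xi_i=\frac{\norm{a_i}^2-d}{2\sqrt d},
\]
which has variance $\beta^2$. Informally, the optimal support set consists of the balls with score above about $\beta\sqrt{2L-\log d}$. In iteration $t$ the algorithm ranks the balls by a quantity whose correlation with the score is $\rho_t$. The winner therefore has score about $\rho_t\beta\sqrt{2L}$, which is too small precisely when $\alpha>\alpha_t$. This also suggests how to avoid the wrong iterations.

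\begin{theorem}\label{thm:rule}
In the first $\lfloor d^{1/3}\rfloor$ iterations let the violated ball of largest score enter, and afterwards the most violated ball. In the range of Theorem \ref{thm:main}, this rule takes exactly $k$ iterations with high probability, and so follows a shortest pivot path.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

We write $\Ot(A)$ for a quantity of absolute value at most $L^{C}A$, where $C$ is an absolute constant. Only finitely many such constants occur. Note that $\log d\le 2L$. The constant $c$ of Theorem \ref{thm:main} is chosen last, so small that each factor $L^C$ is at most $d^{\varepsilon^2/10^4}$. Throughout, $d$ is sufficiently large.

\subsection{What an iteration does}

A \emph{state} consists of a probability vector $\lambda$ of \emph{weights}, the center $x=\sum_i\lambda_ia_i$, and a radius $R$. Ball $i$ is \emph{tight} if $f_i(x)=R$ and \emph{violated} if $f_i(x)>R$. A ball is \emph{used} if it is ball $1$ or has entered in a completed iteration, and \emph{fresh} otherwise. We write $x_t$ for the center after $t-1$ iterations.

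An iteration with entering ball $j$ is a sequence of curve searches \cite[Section 4]{CA}. A search ends either with a \emph{partial step}, which removes a ball whose weight has reached zero, or with the \emph{full step}, which makes $j$ tight. Together the searches trace a path of states with the following properties.
\begin{description}
\item[(A1)] The state moves continuously, $R$ does not decrease, and $\lambda$ is supported on $j$ and the used balls.
\item[(A2)] Ball $j$ is violated or tight, and every other ball of positive weight is tight.
\item[(A3)] At the end, $j$ is tight and has positive weight.
\end{description}
The algorithm has special steps for nested balls and for affinely dependent centers. Property (G1) below excludes both in the runs we consider. By continuity, a ball other than $j$ is still tight at the first moment its weight falls to zero.

\begin{observation}\label{obs:delete}
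If all balls of a set $B$ are fresh after $t-1$ iterations, then deleting $B$ from the instance does not change $x_1,\dots,x_t$.
\end{observation}

\noindent Indeed, those balls never won a comparison and took no part in a curve search. For a fixed set $B$, the run without $B$ is independent of the balls in $B$.

\subsection{An identity for weights and violations}

Let $G$ be the Gram matrix of the centers and let $N=(G-dI)/\sqrt d$, so that $N_{ii}=2\xi_i$. For a state, define
\begin{align*}
w_i&=\sqrt d\,\lambda_i, &
v_i&=\frac{\norm{a_i-x}^2-(R-r_i)^2}{2\sqrt d},\\
\tau&=\frac{R^2-d-\norm x^2}{2\sqrt d}, &
y_i&=\xi_i+\frac{R\,r_i}{\sqrt d}-\frac{r_i^2}{2\sqrt d}-(N\lambda)_i .
\end{align*}
Expanding $\norm{a_i-x}^2=G_{ii}-2(G\lambda)_i+\norm x^2$ gives the exact relations
\begin{equation}\label{eq:id}
w_i+v_i=y_i-\tau\quad(i=1,\dots,m),\qquad \sum_iw_i=\sqrt d .
\end{equation}
When $R>r_i$, the sign of $v_i$ is that of $f_i(x)-R$. A tight ball then has $w_i=y_i-\tau$, and the entering ball has $w_j\le y_j-\tau$. We shall see that $y_i$ is close to the score $s_i$ once the support set is large.

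\subsection{Properties of a random instance}

Define $z$ by $m\beta\int_z^\infty\Ph(u)\,du=\sqrt d$, and put
\begin{equation}\label{eq:K}
\ell=\beta z,\qquad K=m\Ph(z),\qquad \gamma=d^{-1/8}.
\end{equation}
The usual estimates of the normal tail give $z\to\infty$ and
\begin{equation}\label{eq:z}
z^2=2L-\log d+O(\log L),\qquad K\sim\frac{z\sqrt d}\beta\sim\beta^{-1}\sqrt{2d\log(m/\sqrt d)} .
\end{equation}
A ball is \emph{high} if $s_i>\ell+\gamma$ and \emph{low} if $s_i<\ell-\gamma$. Let $F(u)$ be the number of scores greater than $u$.

We use two published results. First, for a fixed index set $J$ and $0<\delta\le1$, the principal submatrix $G_J$ satisfies
\begin{equation}\label{eq:rip}
\PP\big(\norm{G_J/d-I}>\delta\big)\le2\exp\big(C|J|-\delta^2d/C\big),
\end{equation}
where $C$ depends only on the law of $X$ \cite[Theorem 4.6.1]{Ver}.

The second is Zaitsev's inequality \cite{Zai}, in the coupling form given by Strassen's theorem. Consider a sum of independent centered random vectors in $\RR^2$, each of norm at most $M$. For every $\eta>0$, the sum can be coupled with a centered normal vector of the same covariance so that their distance exceeds $\eta$ with probability at most $C\exp(-\eta/(CM))$. Here $C$ is absolute.

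\begin{lemma}\label{lem:couple}
Let $b$ be a fixed unit vector with $\norm b_\infty\le d^{-9/20}$. The pair $(\xi_i,\inner{a_i}b)$ can be coupled with $(\nu Z_1,Z_2)$ so that their distance exceeds $d^{-1/5}$ with probability at most $\exp(-d^{1/20})$. Here $Z_1,Z_2$ are standard normal, and $Z_1,Z_2,r_i$ are independent.
\end{lemma}

\begin{proof}
Replace by zero each coordinate of $a_i$ whose absolute value exceeds $d^{1/20}$. This changes $a_i$ with probability $\exp(-\Omega(d^{1/10}))$, and it changes the means and variances of the pair by $\exp(-\Omega(d^{1/10}))$. By symmetry the two components remain uncorrelated. After centering, the pair is a sum of $d$ independent vectors of norm at most $2d^{-2/5}$. Apply Zaitsev's inequality with $\eta=d^{-1/5}/2$.
\end{proof}

\begin{lemma}\label{lem:good}
The following hold with high probability.
\begin{description}
\item[(G1)] All radii and all coordinates of the centers are $\Ot(1)$, and $\norm{N_J}=\Ot(\sqrt{|J|})$ whenever $|J|\le d^{2/3}$. In particular, all scores and all entries of $N$ are $\Ot(1)$, and any $\lfloor d^{2/3}\rfloor$ or fewer centers are linearly independent.
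\item[(G2)] $F(u)=m\Ph(u/\beta)+\Ot(d^{3/10})$ for all $u\ge\ell-1/z$.
\item[(G3)] $\sum_{l:\,s_l>u}N_{il}=\Ot(\sqrt{F(u)})$ for all $i$ and $u$.
\item[(G4)] $\inner{a_i}{x_t}=\Ot(\norm{x_t})$ whenever $t\le d$ and ball $i$ is fresh after $t-1$ iterations.
\end{description}
\end{lemma}

\begin{proof}
For (G1), use the subgaussian tail bound, and use (\ref{eq:rip}) with $\delta$ a large multiple of $\sqrt{|J|L/d}$. There are at most $e^{|J|L}$ sets of size $|J|$, so a union bound applies.

For (G2), Lemma \ref{lem:couple} couples all scores, with high probability, to within $d^{-1/5}$ of independent $N(0,\beta^2)$ variables. On $[\ell-2/z,\infty)$ the function $m\Ph(u/\beta)$ is $O(K)$ and has derivative $O(Kz)=\Ot(\sqrt d)$. Apply Chebyshev's inequality to the number of normal variables in this half-line, and the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on that number. Their counting function is then uniformly within $L\sqrt K$ of $m\Ph(u/\beta)$ there. The shift by $d^{-1/5}$ costs $\Ot(d^{3/10})$.

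For (G3), condition on the radii and on the centers up to sign. This fixes the scores and the numbers $|N_{il}|$, which are $\Ot(1)$ with high probability. It leaves the signs of the centers independent and uniform. Apply Hoeffding's inequality to the off-diagonal terms of each of the at most $m^2$ sums.

For (G4), Observation \ref{obs:delete} lets us replace $x_t$ by the corresponding center of the run without ball $i$, which is independent of $a_i$. Apply the subgaussian tail bound to each of the at most $md$ pairs $(i,t)$.
\end{proof}

Property (G2) and the derivative bound in its proof give
\begin{gather}
\text{an interval of length $\eta\ge d^{-1/5}$ in $[\ell-2\gamma,\infty)$ contains $\Ot(\eta\sqrt d)$ scores},\label{eq:band}\\
F(\ell\pm2\gamma)\sim K,\qquad F(\ell+1/z)=\Omega(K).\label{eq:counts}
\end{gather}
Since the scores are $\Ot(1)$, integrating (G2) from $\ell$ gives
\begin{equation}\label{eq:mass}
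\sum_i(s_i-\ell)_+=\sqrt d+\Ot(d^{3/10}).
\end{equation}

\section{Analysis of the algorithm}\label{sec:analysis}

We work on the event of Lemma \ref{lem:good}. Any two centers are at distance $(1+o(1))\sqrt{2d}$, so no ball contains another. The first iteration therefore ends with two positive weights and $R=(1+o(1))\sqrt{d/2}$. From then on $0.7\sqrt d\le R\le2\sqrt d$. We use (\ref{eq:id}) only for such states.

We first express the pivot rule in terms of (\ref{eq:id}). Let $j$ be the entering ball at the start of an iteration $t\ge2$, and let $M=f_j(x)=\max_if_i(x)$. Replacing $R$ by $M$ makes $v_j=0$ and $v_i\le0$ for all $i$. Hence
\[
y_i+\frac{(M-R)r_i}{\sqrt d}\le y_j+\frac{(M-R)r_j}{\sqrt d}\qquad\text{whenever }w_i=0.
\]
Also $v_j=(M-R)(M+R-2r_j)/(2\sqrt d)\ge(M-R)/2$. Therefore
\begin{equation}\label{eq:greedy}
v_i-v_j=y_i-y_j\le\Ot(d^{-1/2})\,v_j\qquad\text{whenever }w_i=0 .
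\end{equation}

\subsection{Estimates in terms of the support size}

By (G1) there is a number $H=\Ot(1)$, with $H\ge1$, such that $|y_i|\le H$ for all $i$ in all states. Call iteration $t$ \emph{small} if $t+1<\sqrt d/(2H)$. Let $u_t$ be the largest score of a ball that is fresh after $t-1$ iterations. It does not increase with $t$.

\begin{lemma}\label{lem:small}
\begin{enumerate}[(a)]
\item No weight of a used ball vanishes during a small iteration. After a small iteration, all used balls are tight and all fresh balls are violated.
\item Suppose that exactly $q\le2K$ weights are positive at the start of iteration $t$, where $2\le t\le d$. Then these weights satisfy $w_i=\sqrt d/q+\Ot(1)$, and
\[
\norm{x_t}^2=d/q+\Ot(\sqrt d),\qquad \max_iv_i=\Ot(\sqrt d/q).
\]
If the entering ball $j$ is fresh, then
\begin{equation}\label{eq:nearbest}
s_j\ge u_t-\Ot(q^{-1/2}).
\end{equation}
\end{enumerate}
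\end{lemma}

\begin{proof}
(a) During iteration $t$ at most $t+1$ weights are positive, and each satisfies $w_i\le H-\tau$. If the iteration is small, then $-\tau\ge\sqrt d/(t+1)-H>H$, so $y_i-\tau>0$ for every $i$. By (\ref{eq:id}), every tight ball has positive weight and every ball of weight zero is violated.

(b) Summing (\ref{eq:id}) over the positive weights gives $\tau=-\sqrt d/q+\Ot(1)$. This proves the claims about $w_i$ and $v_i$, because $q=\Ot(\sqrt d)$. Next,
\[
\norm{x_t}^2=\norm w^2+\sqrt d\,\lambda^TN\lambda=d/q+\Ot(\sqrt d).
\]
The definition of $\tau$ now gives $R/\sqrt d=1+\Ot(1/q)$. For a fresh ball $i$, (G4) gives $(N\lambda)_i=\inner{a_i}{x_t}/\sqrt d=\Ot(q^{-1/2})$, so $y_i=s_i+\Ot(q^{-1/2})$. Apply (\ref{eq:greedy}) to the fresh ball of largest score.
\end{proof}

Fix an integer $t_1=\Ot(1)$ so large that the error in (\ref{eq:nearbest}) is below $1/(2z)$ for $q\ge t_1$, and that $\alpha_t>\alpha$ for $t\ge t_1$. The iterations $t\le d^{1/3}$ are small and start with $q=t$. By (\ref{eq:counts}) they have $u_t>\ell+1/z$. Consequently,
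\begin{equation}\label{eq:bridge}
\text{for $t_1<t\le d^{1/3}$, the entering ball is fresh and high.}
\end{equation}

\subsection{The first iterations}

Let $t\le t_1$. By (G1) and Lemma \ref{lem:small}, the center $x=x_t$ satisfies
\[
\big|\norm x^2-d/t\big|\le L^C\sqrt d,\qquad \norm x_\infty\le L^C
\]
for a suitable $C$. Call any such vector $x$ \emph{$t$-regular}. For a $t$-regular $x$, put
\[
h_i=-\frac{\inner{a_i}x}{\norm x},\qquad
\varphi_i^t(x)=\frac1{\beta_t}\left(r_i+\theta_t\xi_i+\frac{h_i}{\sqrt{t+1}}\right).
\]
We have $\norm{a_i-x}^2=d+\norm x^2+2\sqrt d\,\xi_i+2\norm xh_i$. Whenever $r_i,\xi_i,h_i$ are $\Ot(1)$, expanding the square root gives
\begin{equation}\label{eq:expand}
f_i(x)=\sqrt{d+\norm x^2}+\beta_t\varphi_i^t(x)+\Ot(d^{-1/2}).
\end{equation}
By (G4), this applies at $x_t$ to every fresh ball.

For a fixed $t$-regular $x$, Lemma \ref{lem:couple} applies with $b=-x/\norm x$. Except with probability $\exp(-d^{1/20})$, the pair $(\varphi_i^t(x),s_i/\beta)$ is within $O(d^{-1/5})$ of a pair
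\begin{equation}\label{eq:YZ}
(Y,Z),\qquad Z=\rho_tY+\sqrt{1-\rho_t^2}\;Y',
\end{equation}
where $Y$ and $Y'$ are independent and standard normal.

\begin{lemma}\label{lem:first}
With high probability, ball $1$ is low and the following holds for all $t\le t_1$. The ball entering in iteration $t$ is either high or low. It is low if $\alpha\ge(1+\varepsilon)\alpha_t$, and high if $\alpha\le(1-\varepsilon)\alpha_t$.
\end{lemma}

\begin{proof}
Ball $1$ is low with high probability because $\ell\to\infty$.

\emph{A lower bound for the winner.} Define $\omega$ by $\Ph(\omega)=t_1L^2/m$, so that $\omega^2=2L+O(\log L)$. Split $\{2,\dots,m\}$ into $t_1+1$ blocks of nearly equal size. Fix a block $B$ and $t\le t_1$. Condition on the balls outside $B$, and suppose that the run without $B$ has a $t$-regular center $x$ after $t-1$ iterations. Each $i\in B$ independently satisfies $\varphi_i^t(x)\ge\omega+d^{-1/6}$ with probability at least $\Ph(\omega)/2$. The probability that none does is at most $e^{-L^2/6}$. With high probability this failure occurs for no pair $(B,t)$.

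After $t-1$ iterations of the actual run, at least two blocks are entirely fresh. By Observation \ref{obs:delete},
\begin{equation}\label{eq:two}
\text{at least two fresh balls satisfy }\varphi_i^t(x_t)\ge\omega+d^{-1/6}.
\end{equation}
By (\ref{eq:expand}), the entering ball $j$, which is fresh, has $\varphi_j^t(x_t)\ge\omega$.

\emph{The score of the winner.} Apply Observation \ref{obs:delete} to each ball separately. For a set $I\subseteq\RR$, the probability that $x_t$ is $t$-regular and some fresh ball has $\varphi_i^t(x_t)\ge\omega$ and $s_i\in I$ is at most
\begin{equation}\label{eq:moment}
m\,\PP\big(Y\ge\omega',\ \operatorname{dist}(\beta Z,I)\le\gamma\big)+m\exp(-d^{1/20}),
\end{equation}
where $\omega'=\omega-\gamma$. Note that $m\Ph(\omega')=\Ot(1)$. Write $\rho=\rho_t$ and $A=\alpha/\alpha_t$, so that
\[
1-\rho^2=\frac{A\log d}{2L}.
\]
Below, $z'$ denotes a number of the form $z+O(\gamma)$. It satisfies the same estimate (\ref{eq:z}) as $z$. We bound the first term of (\ref{eq:moment}) in three cases.

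First let $I=[\ell-\gamma,\ell+\gamma]$. Given $Y$, the variable $Y'$ must lie in an interval of length $O(\gamma\sqrt{\alpha_t})=\Ot(\gamma)$. The term is $\Ot(\gamma)$.

Next let $A\le1-\varepsilon$ and $I=(-\infty,\ell]$. Then
\[
\rho^2\omega'^2-z'^2=(1-A)\log d+O(\log L)\ge\tfrac\varepsilon2\log d,
\]
while $\rho\omega'+z'\le4\sqrt L$. So $Y\ge\omega'$ and $Z\le z'$ force
\[
-Y'\ge\frac{\rho\omega'-z'}{\sqrt{1-\rho^2}}\ge\varepsilon\sqrt{\frac{\log d}{32}} .
\]
The term is $\Ot(d^{-\varepsilon^2/64})$.

Finally let $A\ge1+\varepsilon$ and $I=[\ell,\infty)$. Put $\omega_+^2=2L+\frac\varepsilon2\log d$. The event $Y\ge\omega_+$ contributes at most $d^{-\varepsilon/4}$. Moreover,
\[
z'^2-\rho^2\omega_+^2\ge\left(A-1-\tfrac\varepsilon2\right)\log d-O(\log L)\ge\tfrac{\varepsilon A}5\log d,
\]
while $z'+\rho\omega_+\le4\sqrt L$. So $Y<\omega_+$ and $Z\ge z'$ force $Y'\ge\varepsilon\sqrt{(\log d)/200}$. The term is $\Ot(d^{-\varepsilon^2/400})$.

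Summed over $t\le t_1=\Ot(1)$, these bounds tend to zero.
\end{proof}

We now also assume the conclusion of Lemma \ref{lem:first}. The rest of the proof of Theorem \ref{thm:main} is deterministic.

\subsection{The main iterations}

Call iteration $t$ a \emph{main iteration} if $u_t>\ell+2\gamma$. The main iterations form an initial segment, which includes all $t\le d^{1/3}$. The difficulty here is that (G4) says nothing about balls that are already in the support set. To control those, we compare the weights with a vector built from the scores, to which (G3) applies.

\begin{lemma}\label{lem:mainit}
The algorithm does not stop while a fresh ball has score above $\ell+2\gamma$. In every main iteration $t$:
\begin{enumerate}[(i)]
\item the entering ball is fresh, and it is high if $t>t_1$;
\item no weight of a used high ball vanishes;
\item if the iteration is not small, then throughout it $\tau\le\ell+\Ot(d^{-1/6})$, and $y_i=s_i+\Ot(d^{-1/6})$ for all $i$.
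\end{enumerate}
\end{lemma}

\begin{proof}
The claims hold for $t=1$. Suppose they hold before iteration $t$, and that $u_t>\ell+2\gamma$. There are $t$ used balls, and all but at most $t_1+1$ of them are high. Hence $t\le2K$ by (\ref{eq:counts}). The number $q$ of positive weights is at least $t/2$. This follows from Lemma \ref{lem:small}(a) if iteration $t-1$ was small, and from (ii) otherwise.

\emph{The entering ball.} If iteration $t-1$ was small, the violated balls are exactly the fresh ones. Otherwise (iii) holds at the current state. The fresh ball of largest score then has $y_i\ge\ell+2\gamma-o(\gamma)>\tau$, so it is violated. A used ball of weight zero is not high, so it has $y_i\le\ell+\gamma+o(\gamma)$. All $v_i$ are at most $\Ot(1)$ by Lemma \ref{lem:small}(b), so (\ref{eq:greedy}) prevents such a ball from entering.

In both cases iteration $t$ takes place, and its entering ball $j$ is fresh. For $t>d^{1/3}$, (\ref{eq:nearbest}) gives
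\begin{equation}\label{eq:sorted}
s_j\ge u_t-\Ot(d^{-1/6})>\ell+\gamma .
\end{equation}
Together with (\ref{eq:bridge}), this proves (i).

\emph{The curve searches.} For a small iteration, (ii) follows from Lemma \ref{lem:small}(a). Otherwise, follow the path up to and including the first state at which a used high ball has weight zero, or to its end if there is no such state. Consider any state on this part of the path.

At least $t/2$ used high balls are tight, so $-\tau\le2\sqrt d/t+H$, and also $\tau\le H$. Thus $\tau$ and all $w_i$ are $\Ot(1)$. It follows that $\norm\lambda=\Ot(d^{-1/4})$, $\norm x^2=\Ot(\sqrt d)$ and $R=\sqrt d+\Ot(1)$. Hence
\begin{equation}\label{eq:ys}
y_i=s_i-(N\lambda)_i+\Ot(d^{-1/2})\qquad\text{for all }i.
\end{equation}

Let $U=\{i:s_i>u_t\}$. Its members are used and high, hence tight. Define $\hat w_i=s_i-\tau$ for $i\in U$ and $\hat w_i=0$ otherwise. Let $J$ consist of $j$ and the used balls. By (\ref{eq:id}), (\ref{eq:ys}) and (G1),
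\[
\sum_{i\in U}|w_i-\hat w_i|\le\sqrt{|J|}\,\norm{N_J}\,\norm\lambda+\Ot(1)=\Ot(d^{1/4}).
\]
Apart from ball $1$ and the first $d^{1/3}$ entering balls, every member of $J\setminus U$ has its score in $[u_t-\Ot(d^{-1/6}),u_t]$. This follows from (\ref{eq:sorted}) at the time it entered, since $u_t$ does not increase. By (\ref{eq:band}), $|J\setminus U|=\Ot(d^{1/3})$. Therefore $\norm{w-\hat w}_1=\Ot(d^{1/3})$. On the other hand, (G3) gives, for every $i$,
\[
(N\hat w)_i=(u_t-\tau)\sum_{l\in U}N_{il}+\int_{u_t}^{\max_ls_l}\ \sum_{l:\,s_l>u}N_{il}\,du=\Ot(d^{1/4}).
\]
Since the entries of $N$ are $\Ot(1)$, we obtain $(N\lambda)_i=(Nw)_i/\sqrt d=\Ot(d^{-1/6})$. So $|y_i-s_i|\le\eta$ for all $i$, where $\eta=\Ot(d^{-1/6})$. This bound does not involve the error in (iii) at earlier iterations, so errors do not accumulate.

By (\ref{eq:id}), $\sqrt d\le\sum_i(s_i+\eta-\tau)_+$. By (\ref{eq:counts}) and (\ref{eq:mass}),
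\[
\sum_i(s_i-\ell-d^{-1/6})_+\le\sqrt d+\Ot(d^{3/10})-d^{-1/6}K/2<\sqrt d .
\]
Hence $\tau<\ell+d^{-1/6}+\eta$. Every used high ball therefore has $w_i=y_i-\tau\ge\gamma/2$. So the part of the path we considered is the whole path, which proves (ii) and (iii).
\end{proof}

Let $P^\circ$ be the state at the end of the last main iteration. All balls with score above $\ell+2\gamma$ are then used and tight. There are at least $K/2\ge\sqrt d/2$ of them, so that iteration is not small and (iii) applies. Sum (\ref{eq:id}) over these balls. By (\ref{eq:band}), the scores in $(\ell,\ell+2\gamma]$ contribute only $\Ot(\gamma^2\sqrt d)=\Ot(d^{1/4})$ to (\ref{eq:mass}). We get
\[
\sqrt d\ \ge\ \sqrt d-\Ot(d^{3/10})+F(\ell+2\gamma)\,(\ell-\eta-\tau).
\]
Thus $\tau\ge\ell-\Ot(d^{-1/6})$, and at $P^\circ$ we have
\begin{equation}\label{eq:handover}
y_i-\tau=s_i-\ell+o(\gamma)\qquad\text{uniformly in }i .
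\end{equation}
Every used ball is high or low. By (\ref{eq:handover}), the balls of positive weight at $P^\circ$ are exactly the used high balls.

\subsection{The last iterations}

The remaining balls have scores close to $\ell$, and (\ref{eq:handover}) is too coarse to decide the status of all of them. We use instead an estimate relative to the current largest violation, however small that violation is.

\begin{lemma}\label{lem:last}
From $P^\circ$ onward, (\ref{eq:handover}) remains valid, and every used ball that is not low keeps a positive weight.
\end{lemma}

\begin{proof}
Call a state a \emph{failure} if some low ball has $y_i-\tau\ge0$, or some used ball that is not low has weight zero. Let $P'$ be any state after $P^\circ$, up to and including the first failure if there is one. Before $P'$, low balls have weight zero and are not violated, so none enters.

Let $P$ be the starting state of an iteration between $P^\circ$ and $P'$; possibly $P=P^\circ$. Quantities at $P'$ carry a prime and those at $P$ do not. Let $S$ be the set of balls with positive weight at $P$. Let $E$ be the set of balls that enter between $P$ and $P'$, including the one currently entering. The scores in $E$ lie in $[\ell-\gamma,\ell+2\gamma]$. By (\ref{eq:band}) and (\ref{eq:counts}),
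\[
|E|=\Ot(d^{3/8}),\qquad K/2\le|S|\le2K .
\]
Put $\Delta=w'-w$, $g=\tau'-\tau$ and
\[
\zeta=y'-y=\frac{(R'-R)\,r-N\Delta}{\sqrt d}.
\]
The vector $\Delta$ is supported on $S\cup E$. The balls of $S$ are tight in both states, so $|R'-R|\le\norm{x'-x}\le2\norm\Delta$. By (G1), for every $i$ the restriction of $\zeta$ to $S\cup E\cup\{i\}$ has norm at most $\delta\norm\Delta$, where $\delta=\Ot(d^{-1/4})$.

By (\ref{eq:id}),
\begin{equation}\label{eq:Delta}
\Delta_l=\zeta_l-g\quad(l\in S),\qquad 0\le\Delta_l\le v_l+\zeta_l-g\quad(l\in E).
\end{equation}
Since $\sum_l\Delta_l=0$ and $|E|\le|S|$, the Cauchy--Schwarz inequality gives
\[
\sqrt{|S|}\,|g|\le\delta\norm\Delta+\norm{\Delta_E}.
\]
It follows that $\norm\Delta\le2\norm{\Delta_E}+2\delta\norm\Delta$. With $\mu=\max_{l\in E}\Delta_l$, this yields $\norm\Delta\le3\sqrt{|E|}\,\mu$, and hence
\[
\max_i|\zeta_i-g|=\Ot\big(d^{-1/4}\sqrt{|E|}\big)\,\mu=\Ot(d^{-1/16})\,\mu .
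\]
Let $V=\max_iv_i>0$. The second relation in (\ref{eq:Delta}) now gives $\mu\le2V$. Therefore
\begin{equation}\label{eq:stable}
\max_i\big|(y_i'-\tau')-(y_i-\tau)\big|=\Ot(d^{-1/16})\,V .
\end{equation}

First take $P=P^\circ$, where $V\le3\gamma$ by (\ref{eq:handover}). Then (\ref{eq:stable}) shows that (\ref{eq:handover}) holds at $P'$. So neither a low ball nor a high ball causes a failure at $P'$.

Any other used ball $j$ entered after $P^\circ$. Take for $P$ the start of its iteration. There $y_j-\tau=v_j\ge V/2$ by (\ref{eq:greedy}). Since $j$ is tight at $P'$, (\ref{eq:stable}) gives $w_j'=y_j'-\tau'\ge V/3>0$. Thus no failure occurs.
\end{proof}

\subsection{The number of iterations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:mainit} and \ref{lem:last}, every entering ball is fresh, and the final support set $S^*$ consists of the used balls that are not low. At the final state (\ref{eq:handover}) holds and all $v_i\le0$. So every high ball has positive weight, and no low ball is tight. By (\ref{eq:counts}), $k\sim K$, which is evaluated in (\ref{eq:z}).

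The centers of the tight balls are linearly independent by (G1), so the optimal center is a convex combination of them in only one way. An optimal support set consists of tight balls and has the optimal center in the relative interior of the convex hull of its centers \cite[Section 3.2]{CA}. Hence $S^*$ is the only one. Ball $1$ is low, and (a) follows.

The $T$ entering balls are distinct, and exactly $k$ of them lie in $S^*$. Partial steps remove ball $1$ and the other $W$ entering balls, once each. This is (b).

An iteration is wrong exactly when its entering ball is low. No low ball enters after iteration $t_1$, and $\alpha_t>\alpha$ for $t>t_1$. So (c) follows from Lemma \ref{lem:first}.
\end{proof}

Corollary \ref{cor:stairs} follows by taking $\varepsilon$ small and using $\alpha_t\sim\beta^2t/2$.

\begin{proof}[Proof of Theorem \ref{thm:window}]
By Theorem \ref{thm:main} and its proof, with high probability all iterations before $t$ are wrong, no later one is, and iteration $t$ is wrong exactly when its entering ball has score below $\ell$.

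For $i\ge2$, let $x^{(i)}_1,\dots,x^{(i)}_t$ be the centers of the run without ball $i$. For $p\le t$ define $M_p=M_p^{(i)}$ by
\[
\max_{l\ne i}f_l(x^{(i)}_p)=\sqrt{d+\norm{x^{(i)}_p}^2}+\beta_pM_p .
\]
Let $\mathcal E_i$ be the event that these centers exist and that, for all $p\le t$:
\begin{itemize}
\item $x^{(i)}_p$ is $p$-regular;
\item the cosine of its angle with $x^{(i)}_t$ is within $d^{-1/3}$ of $\sqrt{p/t}$;
\item $|M_p-\sqrt{2L}|\le L^{-1/4}$.
\end{itemize}
This event does not depend on ball $i$.

With high probability $\mathcal E_i$ holds for the ball $i$ that enters in iteration $t$. Indeed, for that ball $x_p^{(i)}=x_p$, and the weight estimate of Lemma \ref{lem:small}(b) gives $\inner{x_p}{x_t}=d/t+\Ot(\sqrt d)$. The lower bound on $M_p$ follows from (\ref{eq:two}). The upper bound follows by the argument for (\ref{eq:moment}), because $m\Ph(\sqrt{2L}+L^{-1/4}/2)\to0$.

Now fix $i$ and condition on the other balls, assuming $\mathcal E_i$. Ball $i$ first enters in iteration $t$ exactly when it wins the comparison at $x^{(i)}_t$ and loses at each earlier center. Outside an event of probability $O(m^{-2})$, the expansion (\ref{eq:expand}) applies to ball $i$. It then wins at $x_p^{(i)}$ when $\varphi_i^p(x_p^{(i)})$ exceeds $M_p$, up to an error $\Ot(d^{-1/2})$.

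Winning at both $p<t$ and $t$ requires
\[
\varphi_i^p(x_p^{(i)})+\varphi_i^t(x_t^{(i)})\ge(2-o(1))\sqrt{2L}.
\]
The left side is a linear combination, with bounded coefficients, of $r_i$, $\xi_i$ and $\inner{a_i}b$ for a single vector $b$ as in Lemma \ref{lem:couple}. Its variance is at most a constant smaller than $4$, since the angle between the two centers is bounded away from zero. So this event has probability $m^{-1-\Omega(1)}$, which is negligible compared with $\Ph(M_t)=m^{-1+o(1)}$.

By (\ref{eq:YZ}), the conditional probability that $i$ first enters in iteration $t$ is therefore $(1+o(1))\Ph(M_t)$. Given $Y\ge M_t$, we have $Y-\sqrt{2L}\to0$ in probability. So the conditional probability that $i$ first enters then and has $s_i<\ell$ is
\begin{equation}\label{eq:q}
\left[\Phi\!\left(\frac{z-\rho_t\sqrt{2L}}{\sqrt{1-\rho_t^2}}\right)+o(1)\right]\Ph(M_t).
\end{equation}
Both estimates are uniform on $\mathcal E_i$. Summing the first over $i$ gives $\sum_i\EE[\mathbf 1_{\mathcal E_i}\Ph(M_t^{(i)})]=1+o(1)$. Summing the second then shows that the bracket in (\ref{eq:q}) is the probability that iteration $t$ is wrong.

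Finally, $1-\rho_t^2=1/(2\alpha_t)$, and (\ref{eq:z}) gives
\[
z^2-2\rho_t^2L=\frac{(\kappa+o(1))\sqrt{\log d}}{\alpha_t},\qquad
z+\rho_t\sqrt{2L}\sim2\rho_t\sqrt{2\alpha_t\log d}.
\]
Hence the argument of $\Phi$ in (\ref{eq:q}) tends to $\kappa/(2\alpha_t\rho_t)$.
\end{proof}

\section{Other pivot rules and related algorithms}\label{sec:other}

\noindent\textbf{A rule with no wrong iterations.}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
Observation \ref{obs:delete}, and hence Lemma \ref{lem:good}, hold for the modified rule. Lemma \ref{lem:small}(a) does not depend on the rule. So for $t\le d^{1/3}$ the entering ball is the fresh ball of score $u_t>\ell+1/z$, which is high. This replaces (\ref{eq:bridge}) and the part of Lemma \ref{lem:first} about entering balls. Apart from those two statements, Lemmas \ref{lem:mainit} and \ref{lem:last} use the largest-violation rule only for $t>d^{1/3}$. Both lemmas therefore apply, no low ball ever enters, and $T=k$.
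\end{proof}

\noindent\textbf{The least-index rule.} The choice of rule matters on these instances. The following lower bound uses backwards analysis, as in \cite{Wel}.

\begin{corollary}
In the range of Theorem \ref{thm:main}, if the violated ball of least index always enters, then the expected number of iterations is at least $(\frac23-o(1))\,K\log(m/\sqrt d)$.
\end{corollary}

\begin{proof}
This rule solves the problem for the first $j-1$ balls before any later ball enters. Thus ball $j$ enters if deleting it changes the solution for the first $j$ balls. Every member of a unique optimal support set has this property. Fix $\varepsilon'\in(0,\varepsilon)$. By exchangeability and Theorem \ref{thm:main}(a), ball $j$ enters with probability at least
\[
(1-o(1))\,\frac{\sqrt{2d\log(j/\sqrt d)}}{\beta j},
\]
uniformly for $d^{1/2+\varepsilon'}\le j\le m$. Sum over $j$ and let $\varepsilon'\to0$.
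\end{proof}

\noindent\textbf{Algorithms that re-solve a subproblem.} The greedy core-set algorithm \cite{BHI,BC} adds the most violated ball and then solves (\ref{P}) exactly for all used balls together with the new one. A variant, in the spirit of G\"artner's pivoting \cite{Gar}, keeps only the current support set together with the new ball.

\begin{corollary}
Theorems \ref{thm:main} and \ref{thm:window} hold for both of these algorithms, run until no ball is violated, if part (b) of Theorem \ref{thm:main} is read as saying that every entering ball is fresh and $T=k+W$.
\end{corollary}

\begin{proof}
Observation \ref{obs:delete} holds for both. To obtain a path of states, raise the radius of the entering ball continuously from the value at which it is tight to its true value, and solve the subproblem at each moment. The solution is unique and varies continuously. Its center is a convex combination of the centers of the balls that are tight in the subproblem \cite[Section 3.1]{CA}. By (G1) the centers involved are linearly independent, so the weights are unique and continuous. This gives (A1)--(A3), which is all the analysis uses about the curve searches.
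\end{proof}

\section{Comparison with the computational results}\label{sec:table}

Table \ref{tab} lists the experiments of \cite{CA} with $n\ge100$. We compare the reported number of iterations with the support size $K$ of (\ref{eq:K}).

If the first iteration uses the two-point formula of \cite{CA}, then Theorem \ref{thm:main}(b) gives $(T-1)+(W+1)=T+W$ curve searches. So the reported number of S-pair updates minus the number of iterations should correspond to $W$. We compare it with the following finite-size reading of (\ref{eq:q}), in which $\mu_m$ is the expected maximum of $m$ standard normal variables:
\[
\widehat W=\sum_{t\ge1}\Phi\!\left(\frac{z-\rho_t\mu_m}{\sqrt{1-\rho_t^2}}\right).
\]

\begin{table}[h]
\centering
\begin{tabular}{|cc|cc|cc|}
\hline
$n$ & $m$ & Iterations & $K$ & Updates $-$ iterations & $\widehat W$\\\hline
$10^2$ & $10^2$ & 15.56 & 16 & 0.00 & 0.0\\
$10^2$ & $10^3$ & 20.96 & 22 & 0.20 & 0.1\\
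$10^2$ & $10^4$ & 25.28 & 27 & 0.44 & 0.3\\
$10^2$ & $10^5$ & 29.24 & 32 & 0.64 & 0.6\\\hline
$10^3$ & $10^4$ & 77.32 & 78 & 0.12 & 0.1\\
$10^3$ & $10^5$ & 87.92 & 94 & 0.24 & 0.2\\\hline
\end{tabular}
\caption{Averages over 25 instances reported in \cite{CA}, next to rounded values of $K$ and $\widehat W$. No parameter is fitted.}\label{tab}
\end{table}

This comparison is only an illustration. The theorems are asymptotic statements that hold with high probability, not estimates of expectations at these sizes, and \cite{CA} does not specify the initial support set used in its experiments.

\end{document}
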